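\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{ex}{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits of the Transversality Condition for Autonomous\\
Concave Problems with a Bliss Point on Time Scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study infinite horizon variational problems on time scales whose Lagrangian is autonomous, concave, of class $C^1$, and maximal at a point of zero velocity. The transversality condition is necessary for every real analytic Lagrangian of this class. With one state variable, it fails for some Lagrangian of the class if and only if the graininess has a finite positive upper limit and exceeds it at arbitrarily large times. Thus it is necessary on $\{k+1/k\}$ but not on $\{k-1/k\}$. With two or more state variables, it fails for some $C^\infty$ Lagrangian of the class on every time scale that is unbounded above.
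\end{abstract}


\section{Introduction}

In Ramsey's model of saving \cite{Ramsey}, utility is measured from its highest level, called bliss, and the planner minimizes the accumulated shortfall. The Euler-Lagrange equation of such a problem leaves a family of candidates, among which one usually chooses by a transversality condition at infinity. Conditions of this kind need not be necessary for optimality \cite{Halkin}. The theory of time scales allows one to ask whether their necessity depends on the model of time.

Malinowska, Martins and Torres \cite{MMT} considered the maximization of $\int_a^{+\infty}L(t,x^\sigma,x^\Delta)\Delta t$ in the sense of Brock \cite{Brock}. They obtained the transversality condition
\begin{equation}\label{tc}
\liminf_{t\to+\infty}\,p(t)\cdot x(t)=0,
\end{equation}
where $p$ is the derivative of $L$ with respect to the velocity along the optimal path $x$. Their theorem has three hypotheses on the interchange of limits. As they point out, these involve the unknown optimal path and cannot be checked in advance. The extensions in \cite{DT,MT} have hypotheses of the same kind.

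In discrete and in continuous time, necessity theorems are due to Weitzman \cite{Weitzman}, Benveniste and Scheinkman \cite{BS}, Ekeland and Scheinkman \cite{ES}, Michel \cite{Michel} and Kamihigashi \cite{Kami} (see also \cite{BDP}). Typically, one inequality in \eqref{tc} comes from comparing $x$ with $\lambda x$ for $\lambda<1$. The other comes from the signs of prices and stocks, or from an assumption that controls the loss along $\lambda x$ for $\lambda>1$. Convergence of the costate is known under strict convexity or strict dissipativity \cite{FK,Rock73}, and under integrable Lipschitz bounds \cite{FS}. The conditions of Khlopin \cite{Khlopin} need no asymptotic assumptions, but they are inclusions for the initial costate rather than conditions of the form \eqref{tc}.

We determine how far the hypotheses on the optimal path can be removed for the class $\cL_n$ of autonomous concave $C^1$ Lagrangians, in $n$ state variables, that attain their maximum at a point of zero velocity. This is the smooth unconstrained form of the setting of Rockafellar \cite{Rock73} and Goebel \cite{Goebel}. We assume no strictness, no growth or sign condition, and no uniqueness of the steady state. In this class the optimal value is finite and $p\cdot x$ has a nonnegative limit (Theorem~\ref{thm:limit}). The question is whether the limit is zero, and the answer is as follows.
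\begin{itemize}
\item It is zero for every real analytic $L\in\cL_n$, for all $n$ and on all time scales (Theorem~\ref{thm:analytic}).
\item It can be positive for some $L\in\cL_1$ if and only if the graininess has a finite positive upper limit and exceeds it at arbitrarily large times (Theorems~\ref{thm:scalar} and~\ref{thm:over}).
\item If $n\ge2$, then on every time scale it is positive for some $L\in\cL_n$ and some initial data (Theorem~\ref{thm:plane}).
\end{itemize}
All the counterexamples are of class $C^\infty$, and their paths maximize a convergent integral in the ordinary sense. Theorem~\ref{thm:limit} adapts classical arguments. We know of no earlier form of the other theorems, even on $\R$ or $\mathbb{Z}$.


\section{Preliminaries}

Throughout, $\T$ is a closed subset of $\R$ with $\sup\T=+\infty$, and intervals of time are intersected with $\T$. We write $\sigma(t)=\inf\{s\in\T:s>t\}$, $\mu(t)=\sigma(t)-t$ and $f^\sigma=f\circ\sigma$. For the delta derivative, the delta integral and rd-continuity we follow \cite{BP}. A \emph{path} on $[t,+\infty[$ is an element of $C^1_{rd}([t,+\infty[,\R^n)$. We use the following standard facts.
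\begin{itemize}
\item One has $f^\sigma=f+\mu f^\Delta$ and $(fg)^\Delta=f^\Delta g^\sigma+fg^\Delta$. The restriction to $\T$ of a $C^1$ function on $\R$ belongs to $C^1_{rd}$.

\item For $\varepsilon>0$, a bounded interval contains finitely many $t$ with $\mu(t)\ge\varepsilon$. If $f\ge0$ is rd-continuous and $\int_a^{+\infty}f\,\Delta t<+\infty$, then $\mu(t)f(t)\to0$.

\item If $b$ is rd-continuous and $b\mu<1$, the solution of $P^\Delta=-bP$ with a positive initial value is positive, and
\begin{equation}\label{factor}
(1/P)^\Delta=b/P^\sigma,\qquad (Py)^\Delta=P\,(y^\Delta-by^\sigma).
\end{equation}
If $b$ is a positive constant, then $P$ decreases to $0$.

\item Let $\Gamma$ be a compact set containing the values of $\mu$ on $[t_0,t_1[$. Let $f:\Gamma\times\R^m\to\R^m$ be continuous, and uniformly Lipschitz in its second argument. Then $w^\Delta=f(\mu(t),w)$, $t\in[t_0,t_1[$, has exactly one solution on $[t_0,t_1]$ with given $w(t_0)$. Indeed, if $C$ is the Lipschitz constant and $E^\Delta=2CE$, $E(t_0)=1$, the Picard map is a contraction for the norm $\sup|w|/E$.
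\end{itemize}

\begin{definition}
Let $\bar\mu=\limsup_{t\to+\infty}\mu(t)$. We say that $\T$ \emph{overshoots} if $0<\bar\mu<+\infty$ and $\mu(t)>\bar\mu$ for arbitrarily large $t$.
\end{definition}

We also need two elementary lemmas on convex functions.

\begin{lemma}\label{lem:cone}
Let $F:\R^m\to[0,+\infty[$ be convex and $C^1$ with $F(0)=0$, and let
\[
K=\{d\in\R^m: F(\lambda d)=0\text{ for all }\lambda\ge0\}.
\]
\begin{enumerate}
\item $K$ is a closed convex cone, and $F(z+d)\le F(z)$ and $\nabla F(z)\cdot d\le0$ for all $z\in\R^m$, $d\in K$.
\item If $|z_k|\to+\infty$, $F(z_k)/|z_k|\to0$ and $z_k/|z_k|\to d$, then $d\in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item 1 is the usual description of the recession cone \cite[Section~8]{Rock70}. Item 2 follows from $F(\lambda z_k/|z_k|)\le\lambda F(z_k)/|z_k|$ for $0\le\lambda\le|z_k|$.
\end{proof}

\begin{lemma}\label{lem:wall}
For each nonempty closed convex $Z\subseteq\R^m$ there is a convex $C^\infty$ function $H\ge0$ such that $H$ and $\nabla H$ vanish on $Z$ and $H\ge\dist(\cdot,Z)-1$.
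\end{lemma}

\begin{proof}
Convolve the convex function $\max\{\dist(\cdot,Z)-1,0\}$ with a smooth even probability density supported in the unit ball, and apply Jensen's inequality.
\end{proof}

We fix a convex $C^\infty$ function $\varphi:\R\to[0,+\infty[$ with $\varphi=0$ on $]-\infty,0]$, $\varphi''>0$ on $]0,1[$, and $\varphi'=1$ on $[1,+\infty[$. The smooth inverse of $\varphi':\,]0,1[\,\to\,]0,1[$ is denoted by $\psi$.


\section{Main results}

\begin{definition}
The class $\cL_n$ consists of the concave $C^1$ functions $L(u,v)$ on $\R^n\times\R^n$ that attain their maximum at some point $(\bar u,0)$, called a \emph{bliss point}.
\end{definition}

For $L\in\cL_n$, $a\in\T$ and $x_a\in\R^n$ we consider the problem
\begin{equation}\label{problem}
\int_a^{+\infty}L(x^\sigma(t),x^\Delta(t))\,\Delta t\longrightarrow\max,\qquad x(a)=x_a .
\end{equation}
A path $y$ on $[a,+\infty[$ is \emph{admissible} if $y(a)=x_a$. We write $z_y=(y^\sigma,y^\Delta)$. The \emph{momentum} of $x$ is $p=\partial_vL(z_x)$, and $x$ is an \emph{extremal} if $p$ is delta differentiable with $p^\Delta=\partial_uL(z_x)$.

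\begin{definition}
An admissible path $x$ is \emph{weakly maximal} \cite{Brock,MMT} if every admissible $y$ satisfies
\[
\liminf_{T\to+\infty}\int_a^T[L(z_y)-L(z_x)]\,\Delta t\le0 .
\]
Condition \eqref{tc} is \emph{necessary for $L$ on $\T$} if it holds along every weakly maximal path of \eqref{problem}, for all $a\in\T$ and $x_a\in\R^n$.
\end{definition}

\begin{remark}
In \cite{MMT} the momentum of every path is assumed to be delta differentiable. This is automatic when all points of $\T$ are isolated, while on $\R$ it excludes even $L=-v^2$. We do not impose it. For weakly maximal paths it is proved in Lemma~\ref{lem:env}.
\end{remark}

Translating the state by $\bar u$ and adding a constant to $L$ changes neither the momentum nor weak maximality. It changes $p\cdot x$ by $p\cdot\bar u$, which will be shown to tend to $0$. In the lemmas and proofs we therefore take
\[
L=-F,\qquad F\ge0\text{ convex},\qquad F(0)=0 .
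\]
We let $K$ be the cone of Lemma~\ref{lem:cone} and put $J_t(y)=\int_t^{+\infty}F(z_y)\,\Delta s\in[0,+\infty]$.

For an extremal $x$ we write $z=z_x$, $\zeta=\nabla F(z)=-(p^\Delta,p)$ and $D=\zeta\cdot z$. The product rule gives
\begin{equation}\label{parts}
\zeta\cdot z_k=-(p\cdot k)^\Delta\quad\text{for every path }k.
\end{equation}
Together with $F(w)\ge F(z)+\zeta\cdot(w-z)$, this gives
\begin{equation}\label{diss}
D=-(p\cdot x)^\Delta\ge F(z)\ge0,\qquad \zeta(t)\cdot w\le F(w)+D(t)\quad(w\in\R^{2n}).
\end{equation}
The monotonicity of $p\cdot x$ is familiar from \cite{Rock73}. Inequality \eqref{env} below is the time scale form of the support property in \cite{BS,Weitzman}.

\begin{lemma}\label{lem:env}
An admissible path $x$ is weakly maximal if and only if $J_a(x)$ is finite and minimal among admissible paths. In that case $x$ is an extremal, and for all $t>a$ and all paths $y,k$ on $[t,+\infty[$,
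\begin{gather}
J_t(y)\ge J_t(x)+p(t)\cdot(y(t)-x(t)),\label{env}\\
p(t)\cdot k(t)\le0\quad\text{if $z_k$ takes its values in $K$.}\label{rec}
\end{gather}
\end{lemma}

\begin{proof}
Let $h_t(s)=\max\{t+1-s,0\}^2$. The path $h_ax_a$ is admissible and has finite cost, and the first assertion follows.

Let $x$ be a minimizer and $g(t)=p(t)-\int_a^t\partial_uL(z_x)\,\Delta s$. The first variation and an integration by parts give $\int_a^{+\infty}g\cdot k^\Delta\,\Delta t=0$ for every path $k$ that vanishes at $a$ and for large $t$. Following the usual du Bois-Reymond argument (cf.\ \cite{Bohner}), fix $T>a$ and take $k^\Delta=(g-\gamma)\max\{T-t,0\}$, with $\gamma\in\R^n$ chosen so that its integral is zero. Then $\int_a^T|g-\gamma|^2(T-t)\,\Delta t=0$, so $g$ is constant on $[a,T[$. Hence $x$ is an extremal.

To prove \eqref{env}, assume $J_t(y)<+\infty$ and put $k=y-x$. Extend $k$ to $[a,t]$ by a polynomial that vanishes at $a$ and has value $k(t)$ and derivative $k^\Delta(t)$ at $t$. The result is a path. We use \eqref{parts} on $[a,t[$ and convexity on $[t,+\infty[$. As $\varepsilon\downarrow0$,
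\[
0\le J_a(x+\varepsilon k)-J_a(x)\le-\varepsilon\,p(t)\cdot k(t)+o(\varepsilon)+\varepsilon\,(J_t(y)-J_t(x)).
\]
This proves \eqref{env}. If $z_k$ lies in $K$, then $J_t(x+k)\le J_t(x)$ by Lemma~\ref{lem:cone}, and \eqref{rec} follows.
\end{proof}

The next lemma is the classical sufficiency argument for concave problems.

\begin{lemma}\label{lem:verify}
Let $x$ be an admissible extremal with $p\cdot x$ bounded below. Suppose that
\[
\liminf_{t\to+\infty}p(t)\cdot(y(t)-x(t))\le0
\]
for every admissible $y$ with $J_a(y)<+\infty$. Then $x$ is weakly maximal.
\end{lemma}

\begin{proof}
By \eqref{diss}, $J_a(x)<+\infty$. Convexity and \eqref{parts} give $\int_a^T[F(z_y)-F(z)]\,\Delta t\ge-p(T)\cdot(y(T)-x(T))$. Hence $J_a(y)\ge J_a(x)$.
\end{proof}

\begin{theorem}\label{thm:limit}
Let $L\in\cL_n$ and let $x$ be weakly maximal for \eqref{problem}. Then $p(t)\to0$, and the limit $c=\lim_{t\to+\infty}p(t)\cdot x(t)$ exists and is finite and nonnegative.
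\end{theorem}

\begin{proof}
Inequality \eqref{env} with $y=0$ gives $p\cdot x\ge0$. By \eqref{diss}, $p\cdot x$ decreases to a limit $c\ge0$ and $D$ is integrable.

On $[t,+\infty[$ we have $0\le h_t\le1$ and $|h_t^\Delta|\le2$, and each of $h_t^\sigma$ and $|h_t^\Delta|$ has integral at most $1$. Let $\omega(\varepsilon)=\max_{|w|\le3\varepsilon}|\nabla F(w)|$, which tends to $0$ with $\varepsilon$. For a unit vector $\xi$ and $k=\varepsilon h_t\xi$, formulas \eqref{parts} and \eqref{diss} give
\[
\varepsilon\,p(t)\cdot\xi=\int_t^{+\infty}\zeta\cdot z_k\,\Delta s\le2\varepsilon\,\omega(\varepsilon)+\int_t^{+\infty}D\,\Delta s .
\]
Thus $\limsup|p(t)|\le2\omega(\varepsilon)$ for every $\varepsilon>0$.
\end{proof}

Condition \eqref{tc} therefore says that $c=0$.

\begin{theorem}\label{thm:analytic}
Let $L\in\cL_n$, and suppose that the recession cone $K$ of its set of maximizers is a linear subspace. Then \eqref{tc} is necessary for $L$ on every time scale $\T$. In particular, this holds for every real analytic $L\in\cL_n$.
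\end{theorem}

\begin{remark}
The optimal path may be unbounded, and the linear equations in the proof need not be regressive. The subspaces $U$ and $M$ below are versions of the invariant subspaces of geometric control theory \cite{Wonham}.
\end{remark}

\begin{proof}
A real analytic function that vanishes on a ray vanishes on the whole line, so the second assertion follows from the first.

Let $K$ be a subspace. Then $F$ is invariant under translations by $K$, so $(p^\Delta,p)\in K^\perp$. By item 2 of Lemma~\ref{lem:cone}, $|w|/(1+F(w))$ is bounded on $K^\perp$. Hence for each $(\alpha,\beta)\in K^\perp$ there is a constant $C$ with
\begin{equation}\label{coerc}
|\alpha\cdot x^\sigma+\beta\cdot x^\Delta|\le C\,(1+F(z)).
\end{equation}

Let $U$ be the largest subspace of $\R^n$ such that for each $\beta\in U$ there is $\alpha\in U$ with $(\alpha,\beta)\in K^\perp$. It exists because this property is preserved by sums. The span of the values of $p$ has the property, so $p(t)\in U$ for all $t$. Let $M$ be the set of last terms of finite chains
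\[
0=\xi_0,\xi_1,\dots,\xi_m,\qquad(\xi_{i+1},\xi_i)\in K^\perp .
\]
Chains can be lengthened by initial zeros and then added, so $M$ is a subspace. We show that the projection of $x$ on $U\cap M$ is bounded, and that $p(t)\in M$ for large $t$. Since $p\to0$, this gives $c=0$.

\emph{Step 1.} Let $S$ be the subspace of those $\xi$ for which $\xi\cdot x$ is bounded. Suppose that $(\lambda\xi,\xi)\in K^\perp$ with $\lambda>0$. Put $w=\xi\cdot x$, and let $E^\Delta=\lambda E$, $E(a)=1$. By \eqref{factor} and \eqref{coerc}, $|(Ew)^\Delta|\le CE(1+F(z))$. Therefore $|w|\le|w(a)|+C/\lambda+CJ_a(x)$, and $\xi\in S$.

Choose a linear map $B:U\to U$ with $(B\beta,\beta)\in K^\perp$, and put $N=\{\nu\in U:(\nu,0)\in K^\perp\}$. For $\nu\in N$ and $\lambda>\|B\|$, the vector
\[
\xi=(\lambda I-B)^{-1}\nu=\sum_{i\ge0}\lambda^{-i-1}B^i\nu
\]
satisfies $(\lambda\xi,\xi)=(B\xi,\xi)+(\nu,0)\in K^\perp$, so it lies in $S$. As $\lambda$ is arbitrary, $B^iN\subseteq S$ for all $i$.

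If $(\alpha,\beta)\in K^\perp$ and $\alpha\in U$, then $\beta\in U$ by maximality. Thus a chain that ends in $U$ lies in $U$, and then $\xi_{i+1}-B\xi_i\in N$ for each $i$. Consequently $U\cap M\subseteq\sum_iB^iN\subseteq S$.

\emph{Step 2.} Let $V=M^\perp$. If $(\alpha,\beta)\in K^\perp$ and $\beta\in M$, then $\alpha\in M$. So for $u\in V$ the vector $(u,0)$ is orthogonal to $K^\perp\cap(\R^n\times M)$, that is, it belongs to $K+(\{0\}\times V)$. Hence there is a linear map $A:V\to V$ with $(u,Au)\in K$, and
\begin{equation}\label{adj}
p^\Delta\cdot u=-p\cdot Au\qquad(u\in V).
\end{equation}
Complexify $V$ and extend the dot product bilinearly. It suffices to prove that, for large $t$, $p(t)$ annihilates the generalized eigenspace $V_\lambda$ of each eigenvalue $\lambda$ of $A$.

\emph{Case I:} $\lambda\mu(t)\ne1$ for all large $t$. Then $I-\mu(t)A$ is invertible on $V_\lambda$ for large $t$. For such $t$ and $u\in V_\lambda$, the equation $k^\Delta=Ak^\sigma$ has a solution on $[t,+\infty[$ with $k(t)=u$. Inequality \eqref{rec} applies to $\pm\operatorname{Re}k$ and $\pm\operatorname{Im}k$, so $p(t)\cdot u=0$.

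\emph{Case II:} $\lambda\mu(t)=1$ for arbitrarily large $t$. Suppose that $p$ eventually annihilates $\ker(A-\lambda I)^i$, which is trivial for $i=0$. For $u\in\ker(A-\lambda I)^{i+1}$, the function $w=p\cdot u$ eventually satisfies $w^\Delta=-\lambda w$, by \eqref{adj}. At a late point $t$ with $\lambda\mu(t)=1$ we get $w(\sigma(t))=0$, and $w$ vanishes from there on. Induction on $i$ completes the proof.
\end{proof}

With one state variable, the assumption on $K$ can be replaced by an assumption on $\T$.

\begin{theorem}\label{thm:scalar}
If $\T$ does not overshoot, then \eqref{tc} is necessary on $\T$ for every $L\in\cL_1$.
\end{theorem}

\begin{proof}
Let $x$ be weakly maximal with $c>0$. We prove that $\T$ overshoots. Since $px\ge c$ and $p\to0$, the functions $x$ and $p$ never vanish, they have the same sign, and $|x|\to+\infty$. Applying \eqref{rec} to constant paths, we obtain
\begin{equation}\label{horizontal}
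(\operatorname{sign}x(t),0)\notin K\qquad(t>a).
\end{equation}

\emph{Step 1: the sign of $x$ is eventually constant.} Suppose not. By continuity there are arbitrarily large right-scattered points with $x<0<x^\sigma$, and others with $x>0>x^\sigma$. At these points $z$ lies in the first, respectively the third, quadrant. Along them $|z|\to+\infty$ and $\mu|z|\ge|x^\sigma-x|\to+\infty$, while $\mu F(z)\to0$. Thus $F(z)/|z|\to0$, and $K$ contains a nonzero vector in each of the two closed quadrants.

By \eqref{horizontal}, $K$ contains neither $(1,0)$ nor $(-1,0)$. The two vectors can therefore be normalized to $(h,1)$ and $(-h',-1)$, and their sum shows that $h=h'$. Lemma~\ref{lem:cone} now gives $hp^\Delta+p=0$, so $h\ne0$. The path $k=1/p$ satisfies $k^\Delta=k^\sigma/h$. Hence $z_k$ lies on the line $\R(h,1)\subseteq K$, although $pk=1$. This contradicts \eqref{rec}.

Replacing $F(z)$ by $F(-z)$ and $x$ by $-x$ if necessary, we may assume that $x$ and $p$ are positive on $[T_0,+\infty[$ for some $T_0>a$. Then $x\to+\infty$ and $(1,0)\notin K$.

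\emph{Step 2: $K$ contains a vector $(1,b)$ with $b\ge0$.} Define
\[
X_k=x(T_k),\qquad T_{k+1}=\min\{t\ge T_k:x(t)\ge2X_k\},\qquad \varepsilon_k=2^{-k}+\int_{T_k}^{T_{k+1}}D\,\Delta t .
\]
Then $\sum\varepsilon_k<+\infty$. Let $\tau_k$ be the last point of $[T_k,T_{k+1}]$ at which $x\le X_{k+1}/2$. On $[\tau_k,T_{k+1}[$ we have $X_{k+1}/2\le x^\sigma\le X_{k+1}$, the integral of $x^\Delta$ is at least $X_{k+1}/2$, and the integral of $D$ is less than $\varepsilon_k$. So this interval contains a point $s_k$ with $D(s_k)<2\varepsilon_kx^\Delta(s_k)/X_{k+1}$. The slope $b_k=x^\Delta(s_k)/x^\sigma(s_k)$ then satisfies
\[
b_k>0,\qquad D(s_k)\le2\varepsilon_kb_k .
\]

Put $s=s_k$ and $t=s_{k+1}$. The inequality $D(t)\ge0$ reads $-p^\Delta(t)\ge p(t)b_{k+1}$. With \eqref{diss} this gives
\[
p(t)x^\sigma(s)(b_{k+1}-b_k)\le\zeta(t)\cdot z(s)\le D(s)+D(t)\le2\varepsilon_kb_k+2\varepsilon_{k+1}b_{k+1}.
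\]
Since $x(t)<2X_{k+1}$, we have $p(t)x^\sigma(s)\ge c\,x^\sigma(s)/x(t)\ge c/4$. Hence
\[
(1-8\varepsilon_{k+1}/c)\,b_{k+1}\le(1+8\varepsilon_k/c)\,b_k ,
\]
and $(b_k)$ is bounded. It follows that $F(z(s_k))\le D(s_k)\to0$, while $x^\sigma(s_k)\to+\infty$. By Lemma~\ref{lem:cone}, $(1,b)\in K$ for every limit point $b$ of $(b_k)$.

Let $\lambda$ be the least $b\ge0$ with $(1,b)\in K$. Since $K$ is a convex cone that does not contain $(1,0)$, we have
\begin{equation}\label{slope}
\lambda>0,\qquad(0,-1)\notin K,\qquad(1,b)\notin K\ \text{ for all real }b<\lambda .
\end{equation}

\emph{Step 3: $\bar\mu\le1/\lambda$.} Otherwise $\mu(t_j)\ge h>1/\lambda$ for some sequence $t_j\to+\infty$. Along it $F(z)\to0$, $x^\sigma\to+\infty$ and $x^\Delta\le x^\sigma/h$. So $K$ contains a unit vector $(d_1,d_2)$ with $d_1\ge0$ and $d_2\le d_1/h$. This contradicts \eqref{slope}.

\emph{Step 4: $\mu(t)>1/\lambda$ for arbitrarily large $t$.} Suppose that $\mu\le1/\lambda$ on $[T,+\infty[$, where $T\ge T_0$.

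\emph{Case I:} $\mu(t)<1/\lambda$ for all large $t$. By \eqref{factor}, the equation $k^\Delta=\lambda k^\sigma$ has a positive solution on some half-line. Then $z_k$ lies in $K$, which contradicts \eqref{rec}.

\emph{Case II:} the points $t\ge T$ with $\mu(t)=1/\lambda$ form an infinite sequence $t_1<t_2<\cdots$. We construct a positive path $y$ with $y(t_1)=2x(t_1)$. Given $y(t_j)$, choose $i$ so large that
\[
\theta:=y(t_j)/x(t_i)\le1,\qquad F(z(t_i))\le2^{-j-1}\lambda c,
\]
and put $y^\sigma(t_j)=\theta x^\sigma(t_i)$. The two gaps have equal length, so $z_y(t_j)=\theta z(t_i)$ and $F(z_y(t_j))\le F(z(t_i))$. On $[\sigma(t_j),t_{j+1}[$, where $\lambda\mu<1$, continue by $y^\Delta=\lambda y^\sigma$, at no cost. Then $J_{t_1}(y)\le c/2$. But \eqref{env} gives $J_{t_1}(y)\ge p(t_1)x(t_1)\ge c$, which is a contradiction.

Steps 3 and 4 show that $\bar\mu=1/\lambda$ and that $\T$ overshoots.
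\end{proof}

The next two theorems show that neither the restriction on $\T$ nor the restriction on $n$ can be weakened in Theorem~\ref{thm:scalar}. They also show that real analyticity cannot be replaced by $C^\infty$ smoothness in Theorem~\ref{thm:analytic}.

\begin{theorem}\label{thm:over}
If $\T$ overshoots, there are $L\in\cL_1\cap C^\infty$, $a\in\T$ and $x_a\in\R$ such that \eqref{problem} has a weakly maximal path with $\lim p(t)x(t)>0$.
\end{theorem}

\begin{remark}
The cost will vanish exactly where $v\ge g(u)$, for a convex function $g$. A gap of length $m$ can then be crossed at no cost only from states not larger than $\sup_u(u-mg(u))$. If the slope of $g$ increases to $1/\bar\mu$, this ceiling is finite at every gap longer than $\bar\mu$. We construct $g$ and $x$ together, so that $x$ follows the ceilings.
\end{remark}

\begin{proof}
Replacing $\T$ by $\T/\bar\mu$ and $F(u,v)$ by $\bar\mu F(u,v/\bar\mu)$ changes neither costs nor momenta. So we assume $\bar\mu=1$. Choose $a$ with $\mu<3/2$ on $[a,+\infty[$.

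For each $\varepsilon>0$, only finitely many $t\ge a$ have $\mu(t)\ge1+\varepsilon$. Let $t_1$ be the last point at which $\mu$ attains its maximum over $[a,+\infty[$, and $t_{j+1}$ the last point at which it attains its maximum over $]t_j,+\infty[$. Then $t_j\to+\infty$, and $m_j=\mu(t_j)$ decreases strictly to $1$. Put $I_1=[a,t_1]$ and $I_j=[\sigma(t_{j-1}),t_j]$ for $j\ge2$, so that $\mu\le m_j$ on $I_j$. Choose numbers
\[
\tfrac23=\alpha_1<\frac1{m_1}<\alpha_2<\frac1{m_2}<\alpha_3<\cdots .
\]

\emph{Step 1: the extremal.} Start from $x(a)=8$, $p(a)=1/2$, and solve successively on $I_1,I_2,\dots$ the system
\begin{equation}\label{system}
x^\Delta=g_j(x^\sigma)-\psi(p),\qquad p^\Delta=-g_j'(x^\sigma)\,p\qquad\text{on }I_j,
\end{equation}
where
\[
g_j(u)=\alpha_1u+\sum_{i<j}(\alpha_{i+1}-\alpha_i)\,\varphi(u-U_i),\qquad U_i=x(\sigma(t_i)).
\]

We check that this is possible with $0<p\le1/2$. Let $E>0$ solve $E^\Delta=-\alpha_jE$ on $I_j$ with the same initial value as $p$, and let $0<\varepsilon<E(\sigma(t_j))$. On the right-hand sides of \eqref{system}, replace $p$ by its projection $\hat p$ on the real interval $[\varepsilon,1/2]$. Since $\alpha_1\le g_j'\le\alpha_j<1/m_j$, the equation
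\[
u-\mu g_j(u)=x-\mu\psi(\hat p),\qquad0\le\mu\le m_j,
\]
determines $u=x^\sigma$ as a continuous function of $(\mu,x,p)$ that is uniformly Lipschitz in $(x,p)$. As $g_j''$ is bounded, the modified system has a solution up to $\sigma(t_j)$. Its component $p$ decreases, and $(p/E)^\Delta\ge0$ while $p>\varepsilon$. At a first point with $p\le\varepsilon$ we would thus have $p\ge E>\varepsilon$. Hence $\hat p=p$ throughout.

We have $x^\Delta\ge\alpha_1(x^\sigma-3/2)$ on $[a,+\infty[$. If $P^\Delta=-\alpha_1P$ and $P(a)=1$, then $P\,(x-3/2)$ is nondecreasing by \eqref{factor}. So $x>3/2$ and $x$ increases to $+\infty$. In particular $U_j$ increases to $+\infty$, and $g=\lim g_j$ is a convex $C^\infty$ function with $g(0)=0$. It agrees with $g_j$, together with its derivative, for $u\le U_j$, and $x^\sigma\le U_j$ on $I_j$. Put
\[
F(u,v)=\varphi(g(u)-v).
\]
Then $-F\in\cL_1\cap C^\infty$. By \eqref{system}, $\nabla F(z_x)=(g'(x^\sigma)p,-p)=-(p^\Delta,p)$. Thus $x$ is an extremal with momentum $p$. By \eqref{diss}, $px\le p(a)x(a)=4$, and so $p\to0$.

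\emph{Step 2: $px\ge1$.} By \eqref{system},
\[
-(px)^\Delta=p\,\psi(p)+p\sum_i(\alpha_{i+1}-\alpha_i)\bigl[x^\sigma\varphi'(x^\sigma-U_i)-\varphi(x^\sigma-U_i)\bigr].
\]
The $i$th bracket vanishes for $t\le t_i$. It is at most $U_i+1$, because $\varphi'\le1$ and $r\varphi'(r)-\varphi(r)\le1$ for all $r$. Moreover,
\[
\int_t^{+\infty}p\,\Delta s\le\tfrac32p(t),\qquad(U_i+1)\,p(\sigma(t_i))\le\tfrac92,\qquad\sum_i(\alpha_{i+1}-\alpha_i)=\tfrac13 .
\]
The total decrease of $px$ is therefore at most $\frac32\bigl(\frac12+\frac13\cdot\frac92\bigr)=3$.

\emph{Step 3: optimality.} Let $G_j(u)=u-m_jg(u)$. We have $g'\le\alpha_j$ for $u\le U_j$, and $g'\ge\alpha_{j+1}$ for $u\ge U_j+1$. So $G_j$ attains its maximum between $U_j$ and $U_j+1$. Since $G_j'\le1$,
\[
\max G_j\le G_j(U_j)+1=x(t_j)-m_j\psi(p(t_j))+1\le x(t_j)+1 .
\]
Let $J_a(y)<+\infty$. Then $F(z_y(t_j))\to0$, so $g(y^\sigma)-y^\Delta\le1$ at $t_j$ for large $j$. For these $j$,
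\[
y(t_j)=G_j(y^\sigma(t_j))+m_j\bigl[g(y^\sigma(t_j))-y^\Delta(t_j)\bigr]\le x(t_j)+3 .
\]
Thus $p(t_j)(y(t_j)-x(t_j))\le3p(t_j)\to0$, and Lemma~\ref{lem:verify} applies.
\end{proof}

\begin{theorem}\label{thm:plane}
For every time scale $\T$ and every $n\ge2$ there are $L\in\cL_n\cap C^\infty$, $a\in\T$ and $x_a\in\R^n$ such that \eqref{problem} has a weakly maximal path with $\lim p(t)\cdot x(t)>0$.
\end{theorem}

\begin{proof}
It is enough to treat $n=2$, since $L$ may be independent of the other coordinates. In each of two cases we construct a convex $C^\infty$ function $F_0\ge0$ with $F_0(0)=0$, and an extremal $x$ of $-F_0$. We then let $Z$ be the closed convex hull of $0$ and the values of $z_x$, take $H$ from Lemma~\ref{lem:wall}, and put $F=F_0+H$. The path $x$ is an extremal of $-F$ with the same momentum, and it will remain to check the hypotheses of Lemma~\ref{lem:verify}.

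\medskip
\emph{Case I: $\bar\mu<+\infty$.} Fix $a\in\T$ and a constant $b>0$ with $2b\mu<1$ on $[a,+\infty[$. Let $P^\Delta=-bP$, $R^\Delta=-2bR$ and $P(a)=R(a)=1/2$. Define
\begin{gather*}
F_0(u,v)=2\varphi(bu_1-v_1)+\varphi(v_2-2bu_2),\\
x_1(t)=\frac1{P(t)}\Bigl(1+\int_t^{+\infty}P\psi(P)\,\Delta s\Bigr),\qquad
x_2(t)=\frac1{R(t)}\Bigl(1-\int_t^{+\infty}R\psi(R)\,\Delta s\Bigr).
\end{gather*}
By \eqref{factor}, $bx_1^\sigma-x_1^\Delta=\psi(P)$ and $x_2^\Delta-2bx_2^\sigma=\psi(R)$. Hence $x$ is an extremal with momentum $p=(2P,-R)$. We have $p\to0$ and $p\cdot x\to1$.

Let $\gamma=(1/P,1/R)$, so that $|x-\gamma|\le2/b$. The ratio $R/P$ decreases, and
\[
p(t)\cdot\gamma^\Delta(s)=\frac{2bP(t)}{R^\sigma(s)}\left[\frac{R^\sigma(s)}{P^\sigma(s)}-\frac{R(t)}{P(t)}\right].
\]
This is nonnegative for $s<t$ and nonpositive for $s\ge t$. So $p(t)\cdot\gamma(s)\le p(t)\cdot\gamma(t)=1$ for all $s$ and $t$, and therefore
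\[
p(t)\cdot u\le1+2|p(t)|/b\qquad\text{for all }(u,v)\in Z,\ t\ge a .
\]
If $J_a(y)<+\infty$, there are arbitrarily large $s$ with $H(z_y(s))\le1$, and hence with $\dist(z_y(s),Z)\le2$. At $t=\sigma(s)$ we get $p(t)\cdot y(t)\le1+(2+2/b)|p(t)|$. Thus Lemma~\ref{lem:verify} applies.

\medskip
\emph{Case II: $\bar\mu=+\infty$.} Let $a=t_1$ be right-scattered. Put $m_j=\mu(t_j)$, and let $t_{j+1}$ be the first point after $t_j$ with $\mu>m_j$. Then $t_j\to+\infty$. We partition $[a,+\infty[$ into the following sets $I_i$, of which those with even index may be empty, and attach two numbers to each:
\begin{align*}
I_{2j-1}&=\{t_j\},&\lambda_{2j-1}&=\frac1{m_j},&\kappa_{2j-1}&=4^{1-j},\\
I_{2j}&=[\sigma(t_j),t_{j+1}[\,,&\lambda_{2j}&=\frac1{2m_j}+\frac1{2m_{j+1}},&\kappa_{2j}&=4^{-j}.
\end{align*}
The sequence $(\lambda_i)$ decreases strictly, so $\delta_i=\min_{k\ne i}|\lambda_i-\lambda_k|>0$. Choose $\eta_j>0$ so small that
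\begin{equation}\label{eta}
\begin{gathered}
40\eta_j\lambda_{2j-1}\le\delta_{2j-1},\qquad8\eta_j(2j+1)\le\min\{\delta_{2j-1},\delta_{2j}\},\\
2\eta_j(2j+2)\bigl(\sigma(t_{j+1})-\sigma(t_j)\bigr)\le2^{-j}.
\end{gathered}
\end{equation}
Put $b_i=\beta_i=\lambda_i$ for even $i$. For $i=2j-1$ put $b_i=(1-4\eta_j)\lambda_i$ and $\beta_i=(1-\eta_j)\lambda_i$. Then $b_i$ and $\beta_i$ are positive and lie in $[\lambda_i-\delta_i/10,\lambda_i]$.

Let $P(a)=R(a)=1/2$, and let $P^\Delta=-b_iP$ and $R^\Delta=-\beta_iR$ on $I_i$. On $I_{2j}$ the two equations coincide and $\lambda_{2j}\mu<1$. Across the gap at $t_j$, the function $P$ is multiplied by $4\eta_j$ and $R$ by $\eta_j$. So $P$ and $R$ are positive and decreasing, $R/P=\kappa_i$ on $I_i$, and
\begin{equation}\label{after}
P^\sigma\le2\eta_j,\qquad R^\sigma/P^\sigma=4^{-j}\qquad\text{on }I_{2j-1}\cup I_{2j}.
\end{equation}
Put $r=i+\psi(P)$ on $I_i$. Since $P\le2\eta_j$ from $\sigma(t_j)$ on, the last condition in \eqref{eta} makes $Pr$ integrable. Define
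\[
X=1+2\int_a^{+\infty}Pr\,\Delta s,\qquad\theta(t)=1-\frac1{2X}\int_a^tPr\,\Delta s,\qquad x=\Bigl(\frac{X\theta}P,\frac XR\Bigr),\qquad p=(2P,-R).
\]
Then $3/4\le\theta\le1$ and $p\cdot x=X(2\theta-1)\ge X/2$. By \eqref{factor}, $x_1^\Delta=b_kx_1^\sigma-r/2$ and $x_2^\Delta=\beta_kx_2^\sigma$ on $I_k$.

For $b,\beta\in[\lambda_i-\delta_i/10,\lambda_i]$ consider the linear form
\[
\ell_i^{b,\beta}(u,v)=2(bu_1-v_1)-\kappa_i(\beta u_2-v_2).
\]
We claim that
\begin{equation}\label{separate}
\ell_i^{b,\beta}(z_x(s))\le0\qquad\text{for }s\in I_k,\ k\ne i .
\end{equation}
Let $k\in\{2j-1,2j\}$ and $\Lambda=|\lambda_i-\lambda_k|$. By \eqref{after},
\[
\ell_i^{b,\beta}(z_x(s))=r(s)+\frac X{P^\sigma(s)}\Bigl[2\theta^\sigma(s)(b-b_k)-4^j\kappa_i(\beta-\beta_k)\Bigr].
\]
Both $b-b_k$ and $\beta-\beta_k$ are within $\Lambda/10$ of $\lambda_i-\lambda_k$. If $i<k$, then $4^j\kappa_i\ge4$ and the bracket is at most $(2\cdot1.1-4\cdot0.9)\Lambda$. If $i>k$, then $4^j\kappa_i\le1$ and the bracket is at most $(-1.5\cdot0.9+1.1)\Lambda$. In both cases it is at most $-\Lambda/4\le-\delta_k/4$. The whole expression is thus at most $2j+1-\delta_k/(8\eta_j)$, which is nonpositive by \eqref{eta}. This proves \eqref{separate}.

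Now write $\ell_i=\ell_i^{b_i,\beta_i}$ and put
\[
F_0(w)=\sum_{i\ge1}\varphi(\ell_i(w)-i).
\]
The forms $\ell_i$ have bounded coefficients, so the sum is locally finite. Hence $F_0$ is convex and $C^\infty$, and $F_0(0)=0$. For $s\in I_k$ we have $\ell_k(z_x(s))-k=\psi(P(s))$, and by \eqref{separate} all the other terms vanish near $z_x(s)$. So on $I_k$
\[
\nabla F_0(z_x)=P\,\nabla\ell_k=(2b_kP,\,-\beta_kR,\,-2P,\,R)=-(p^\Delta,p),
\]
and $x$ is an extremal with momentum $p$.

Finally, for $i=2j-1$ we have $p(t_j)\cdot(u-m_jv)=m_jP(t_j)\,\ell_i^{\lambda_i,\lambda_i}(u,v)$. This form takes the positive value $p(t_j)\cdot x(t_j)$ at $z_x(t_j)$. By \eqref{separate} it is nonpositive at $z_x(s)$ for $s\ne t_j$. Therefore
\[
p(t_j)\cdot(u-m_jv)\le p(t_j)\cdot x(t_j)\qquad\text{for all }(u,v)\in Z .
\]
If $J_a(y)<+\infty$, then $H(z_y(t_j))\to0$, so $\dist(z_y(t_j),Z)\le2$ for large $j$. Since $y=y^\sigma-\mu y^\Delta$, we obtain
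\[
p(t_j)\cdot(y(t_j)-x(t_j))\le2(1+m_j)|p(t_j)|\le6(1+1/m_1)\,m_jP(t_j).
\]
The right-hand side tends to $0$ because $P$ is integrable. Thus Lemma~\ref{lem:verify} applies.
\end{proof}

\begin{remark}
In these counterexamples, \eqref{env} gives $J_t(\lambda x)\ge(\lambda-1)c$ for all $t>a$ and $\lambda>1$. So every such multiple of the optimal path has infinite cost. This is why they are compatible with the theorem of \cite{MMT} and with the scaling arguments recalled in the introduction.
\end{remark}


\section{Illustrative examples}

\begin{ex}
The time scales $\R$, $h\mathbb{Z}$ with $h>0$, $q^{\mathbb{N}}$ with $q>1$, and all periodic time scales do not overshoot. On each of them \eqref{tc} is necessary for every $L\in\cL_1$. Now let
\[
\T_+=\{k+1/k:k\ge1\},\qquad\T_-=\{k-1/k:k\ge1\}.
\]
Their $k$th gaps are $1-\frac1{k(k+1)}$ and $1+\frac1{k(k+1)}$, respectively. By Theorem~\ref{thm:scalar}, condition \eqref{tc} is necessary on $\T_+$ for every $L\in\cL_1$. By Theorem~\ref{thm:over}, it fails on $\T_-$ for some smooth $L\in\cL_1$. The same contrast holds for gaps $1\mp\varepsilon_k$, however fast $\varepsilon_k\in\,]0,1[$ tends to zero.
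\end{ex}

\begin{ex}
The Lagrangian $L=-\sqrt{1+v^2}$ of \cite[Example~3]{MMT} is real analytic and belongs to $\cL_1$. Theorem~\ref{thm:analytic} justifies the use of \eqref{tc} for it on every time scale, before any solution is known. By contrast, adding $\varepsilon(t-a)$ to the constant optimal path causes an infinite loss for every $\varepsilon\ne0$. The hypotheses of \cite[Theorem~4]{MMT} therefore fail for this variation.
\end{ex}

\begin{ex}
On $\T=\R$ the idea of Case I of Theorem~\ref{thm:plane} can be written in closed form. Let $a=0$ and
\[
L(u,v)=-\tfrac12(v_1-u_1)^2-\tfrac12(v_2-2u_2)^2-\varphi(u_1^2-u_2-4).
\]
The path $x(t)=(e^t+e^{-t},\,e^{2t}-\frac14e^{-2t})$ satisfies $x_1^2-x_2<4$. It is an extremal with momentum $p(t)=(2e^{-t},-e^{-2t})$, and
\[
p\cdot x=1+2e^{-2t}+\tfrac14e^{-4t}\longrightarrow1 .
\]
A path $y$ of finite cost satisfies $y_1^2-y_2\le5$ at arbitrarily large times. At those times
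\[
p\cdot y\le2e^{-t}y_1-e^{-2t}y_1^2+5e^{-2t}\le1+5e^{-2t}.
\]
By Lemma~\ref{lem:verify}, $x$ is optimal, although it violates \eqref{tc}.
\end{ex}

\begin{ex}
The bliss point cannot simply be omitted from Theorems~\ref{thm:limit}--\ref{thm:scalar}. Reverse the sign of the square in \cite[Example~2]{MMT}, and consider
\[
L(u,v)=-(u-\alpha)^2+\beta v,\qquad x(a)=\alpha,\qquad\alpha,\beta>0 .
\]
Suppose that $x\equiv\alpha$ is not weakly maximal. Then there are $\delta>0$ and a path $h$ with $h(a)=0$ such that
\[
\beta h(t)\ge G(t):=\delta+\int_a^t(h^\sigma)^2\,\Delta s\qquad\text{for all large }t .
\]
For these $t$ we get $(-1/G)^\Delta=(h^\sigma)^2/(GG^\sigma)\ge\beta^{-2}$, which is impossible since $-1/G<0$. So $x\equiv\alpha$ is weakly maximal on every time scale, and $px=\alpha\beta>0$.
\end{ex}


\section{Conclusion and future work}

For autonomous concave $C^1$ Lagrangians with a bliss point, we have determined when the transversality condition of \cite{MMT} holds without any hypothesis on the optimal path. It is necessary for all Lagrangians in $\cL_n$ if and only if $n=1$ and the time scale does not overshoot. The answer is the same for the $C^\infty$ members of $\cL_n$. For the real analytic members there is no restriction on the dimension or on the time scale.

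Our proofs use the bliss point to make $p\cdot x$ monotone. We do not know whether Theorem~\ref{thm:scalar} remains true for concave $L\le0$ without a bliss point, when the optimal value is finite. The corresponding classification for discounted problems is also left open.


\end{document}
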